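\documentclass[10pt,journal,letterpaper,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathcal{E}}
\newcommand{\tE}{\tilde{\mathcal{E}}}
\newcommand{\tW}{\tilde{W}}
\newcommand{\tK}{\tilde{K}}
\newcommand{\tPsi}{\tilde{\Psi}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{From Norm Bounds to Pointwise Bounds for Slowly Varying Spectral Clustering Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral clustering represents each data point by a row of an eigenvector matrix, but classical perturbation theory controls only the norm of that matrix. We show that a norm bound on the perturbed graph controls every row, provided the clean rows change little across the altered edges. Suppose the Laplacian quadratic forms and the degrees of two weighted graphs agree within a factor $1\pm\epsilon$, with $\epsilon$ below an absolute constant. Let $M$ be the largest length of a degree-normalized clean row, and $\omega$ the largest change of these rows across an altered edge. Let $H$ be the logarithm of the total degree divided by the smallest degree, which is $O(\log N)$ for a Gaussian kernel on $N$ points. If the $(k+1)^{th}$ Laplacian eigenvalue is at least a large constant times $H$ times the $k^{th}$, then after one rotation every row moves by $O(\epsilon M\sqrt H+\omega H)$. The perturbation may be adversarial and may delete almost all edges, and the absolute eigengap may be arbitrarily small. The first term is sharp, and the second is sharp up to a factor $\log(1/\epsilon)$. A more general bound covers any relative eigengap that is large compared with $\epsilon$, at the price of a coherence parameter. We also give a version in which $k$ further norm bounds replace the condition on $\omega$, and a version for graphs on different vertex sets that agree only at large scales.
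\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{lustering} algorithms rarely see exact data. Signals are compressed, missing entries are imputed, and most pairwise affinities are discarded before an eigenvector is computed. Hunter and Strohmer \cite{HS} asked whether spectral clustering survives such steps. Their analysis does not depend on the process that causes the error. It bounds a norm of the error in the affinity matrix, applies the Davis--Kahan theorem, and then bounds the error at one data point by the error of the whole embedding. The last step can lose a factor $\sqrt N$, since it allows all of the error to fall on one point. The label of a point depends on its own coordinates, so we would like to know when this loss can be avoided.

We show that a norm bound suffices when the clean coordinates vary slowly. Suppose the two graphs have the same Laplacian quadratic form and degrees up to a small relative error $\epsilon$. Suppose the clean coordinates $\Psi(i)\in\mathbb{R}^k$ have length at most $M$, and change by at most $\omega$ across each edge whose weight was altered. Let $H$ be the logarithm of the total degree divided by the smallest degree. If the ratio of the $(k+1)^{th}$ to the $k^{th}$ Laplacian eigenvalue exceeds a constant times $H$, there is an orthogonal $Q$ with
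\begin{equation}\label{eq:intro}
\max_i\|\tPsi(i)-\Psi(i)Q\|\le C\big(\epsilon M\sqrt H+\omega H\big).
\end{equation}
No independence or entrywise closeness is assumed, and neither term is divided by the eigengap. Smoothness is asked only of the clean eigenvectors. Our main result, Theorem~\ref{thm:main}, also treats smaller eigenvalue ratios, with a coherence parameter in place of $M$.

Because only quadratic forms are compared, the theorem applies to every spectral sparsifier, however it was produced. Take for example the neighborhood graph of radius $r\le c/\log N$ on a grid in a unit torus of fixed dimension. Every $\epsilon$-sparsifier, including those with $O(N/\epsilon^2)$ edges, preserves the first nontrivial eigenspace at every point with error $O(\epsilon+r\log N)$. Passing through the norm of the embedding gives $O(\epsilon\sqrt N)$.

Two further theorems change the hypotheses. Theorem~\ref{thm:two} drops the smoothness condition when the norm bound also holds for $k$ reweighted graphs. Theorem~\ref{thm:var} keeps a smoothness condition, but allows different vertex sets and errors of order one at small scales, with a weaker rate.

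These results have limits. Without an extra hypothesis such as small $\omega$, no bound like \eqref{eq:intro} holds. The term $\epsilon M\sqrt H$ is sharp, but our lower bound for $\omega H$ is smaller by a factor $\log(1/\epsilon)$. For stochastic block models with a bounded eigenvalue ratio our coherence parameter is large, and the known probabilistic bounds are stronger. All graphs here are finite.

Section~\ref{sec:back} reviews spectral clustering and earlier row-wise bounds. Section~\ref{sec:model} defines the perturbations, and Section~\ref{sec:robust} proves the main estimates. Section~\ref{sec:meas} applies them to incomplete, compressed and inaccurate measurements. Section~\ref{sec:ex} works out the torus example and the lower bounds.

\section{Background}\label{sec:back}

\subsection{Spectral Clustering}

Let $W$ be a symmetric nonnegative $N\times N$ matrix with degrees $d_i=\sum_jW_{ij}>0$, and let $D=\operatorname{diag}(d_i)$. Put
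\[
\vol=\sum_id_i,\qquad \pi_i=d_i/\vol,\qquad H=\lceil\log_2(1/\pi_{\min})\rceil .
\]
For the Gaussian kernel $W_{ij}=\exp(-\|x_i-x_j\|^2/2\sigma)$ we have $1\le d_i\le N$, so $H\le 1+2\log_2N$.

Let $v_1,\dots,v_N$ be orthonormal eigenvectors of $A=D^{-1/2}WD^{-1/2}$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. The Laplacian eigenvalues are $\nu_m=1-\lambda_m\in[0,2]$. The functions $\psi_m=v_m/\sqrt\pi$ are orthonormal for the norm $\|f\|_\pi^2=\sum_i\pi_if(i)^2$. For $k<N$, the spectral coordinates of point $i$ are
\[
\Psi(i)=(\psi_1(i),\dots,\psi_k(i))=v(i)/\sqrt{\pi_i},
\]
where $v(i)$ is row $i$ of $[v_1,\dots,v_k]$. Clusters are found by applying k-means to these rows. We write
\[
\gamma=\frac{\nu_{k+1}-\nu_k}{\nu_{k+1}},\qquad M=\max_i\|\Psi(i)\|,\qquad M(t)^2=\max_i\sum_{m:\,\nu_m\le t}\psi_m(i)^2,
\]
and assume $\nu_k<\nu_{k+1}$. For $k$ disconnected clusters of equal volume, $M=\sqrt k$. A tilde marks the same object for a perturbed matrix $\tW$. The letters $c$ and $C$ denote positive absolute constants.

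\subsection{Perturbation of the rows of the eigenvector matrix}

With $\alpha$ a lower bound on $\lambda_k-\lambda_{k+1}$ and on $\lambda_k$, the row-wise estimate in \cite{HS} is
\begin{equation}\label{eq:HS}
\|\tilde v(i)-v(i)Q\|\le(1+\sqrt2)\,\|A-\tilde A\|_F/\alpha .
\end{equation}
It is derived from \cite{DK}. A typical row has length $\sqrt{k/N}$, so \eqref{eq:HS} is informative only for very small errors.

The closest deterministic improvements are the two-to-infinity bounds of Cape, Tang and Priebe \cite{CTP} and of Damle and Sun \cite{DS}. Boedihardjo, Deng and Strohmer \cite{BDS} applied the latter to graph Laplacians. These bounds compare norms of the error, including row norms, with an absolute spectral separation. A sparsifier changes rows of the transition matrix by order one in $\ell_1$, and the gap of a neighborhood graph tends to zero with its radius. So these bounds do not cover the example in the introduction.

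Sharp entrywise bounds are known for random block models \cite{AFWZ,DLS}, and there are entrywise bounds for kernel matrices close to a low-rank model \cite{LPZZ}. Uniform convergence is known for independent samples from a manifold \cite{CGL}. All of these use a probabilistic model. For spectral sparsifiers \cite{ST,SS,BSS}, the clustering guarantees of He, Drineas and Khanna \cite{HDK} are in the Frobenius norm.

Our proofs borrow from potential theory. For strongly local Dirichlet forms, an inequality between two forms implies the same inequality between their energy measures. This is the domination principle of Le Jan and Mosco \cite{LJ,Mo}, and it is proved with oscillating test functions. It fails for graphs, and Theorem~\ref{thm:local} is a quantitative substitute built on the same device. Cutting a Green function along its level sets goes back to \cite{LSW}; see \cite{SRS} for a related use on graphs. The entropy identity in the proof of Theorem~\ref{thm:two} is of a known type, and a version of it appears in \cite{Ch}. The tail bound in the proof of Theorem~\ref{thm:var} uses the exponential weights of Davies \cite{Da}.

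\section{Spectral Clustering on Perturbed Affinities}\label{sec:model}

Sums over $e=\{i,j\}$ run over unordered pairs with $i\ne j$. Orient each pair arbitrarily, and put $\nabla f=f(i)-f(j)$ and $\bar f=(f(i)+f(j))/2$. For $0<s\le2$ define
\[
\E(f,g)=\sum_eW_e\nabla f\,\nabla g,\qquad \E_s(f,g)=\E(f,g)+s\sum_id_if(i)g(i).
\]
We abbreviate $\E_s(f,f)$ to $\E_s(f)$, and likewise for other forms. For complex $f$ we add the values on the real and imaginary parts. Put $\Delta_e=\tW_e-W_e$ and $\Delta(f,g)=\tE(f,g)-\E(f,g)$. Expanding on each edge gives the product rule
\begin{equation}\label{eq:product}
\E(fg)=\E(f^2g,g)+\sum_{e=\{i,j\}}W_e\,g(i)g(j)(\nabla f)^2 .
\end{equation}

\begin{definition}
Let $0<\epsilon\le1/4$. A symmetric nonnegative matrix $\tW$ is an \textbf{$\epsilon$-approximation} of $W$ at level $s$ if
\[
|\Delta(f)|\le\epsilon\,\E_s(f)\ \text{ for all }f,\qquad |\tilde d_i-d_i|\le\epsilon d_i\ \text{ for all }i .
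\]
\end{definition}

If the diagonals agree and $(1-\epsilon)\E\le\tE\le(1+\epsilon)\E$, this holds at every level. The degree condition then follows by testing on a single vertex. It also holds if $\tilde D=D$ and $\|A-\tilde A\|_2\le\epsilon s$. We will use the consequences
\begin{equation}\label{eq:basic}
|\Delta(f,g)|\le\epsilon\sqrt{\E_s(f)\E_s(g)},\qquad |\tE_s(f)-\E_s(f)|\le2\epsilon\,\E_s(f),\qquad d_i/2\le\tilde d_i\le2d_i .
\end{equation}

\begin{definition}
For a scalar or vector valued function $h$, the \textbf{jump size} $\omega(h)$ is the least number such that
\[
\sum_e|\Delta_e|\,\|\nabla h\|\,|\nabla f|^2\le\omega(h)\,\E_s(f)\quad\text{for all }f .
\]
The \textbf{step size} $\beta(h)$ is given by $\beta(h)^2=\max_i d_i^{-1}\sum_jW_{ij}\|h(i)-h(j)\|^2$.
\end{definition}

For an $\epsilon$-approximation there are three simple ways to bound the jump size.
\begin{itemize}
\item[(J1)] If $\|\nabla h\|\le\omega_0$ whenever $\Delta_e\ne0$, then $\omega(h)\le3\omega_0$. This follows from $|\Delta_e|\le W_e+\tW_e$.
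\item[(J2)] Some edges may violate (J1). If the sum of $|\Delta_e|\|\nabla h\|$ over such edges at each vertex $i$ is at most $\omega_1sd_i$, then $\omega(h)\le3\omega_0+2\omega_1$.
\item[(J3)] If $\sum_e|\Delta_e||\nabla f|^2\le\epsilon\,\E_s(f)$ for all $f$, then $\omega(h)\le2\epsilon\max_i\|h(i)\|$.
\end{itemize}

The remaining parameters depend only on the clean graph. They measure how long small sets can hold a random walk, compared with the time $1/s$.

\begin{definition}
For an integer $l\ge-1$ let
\[
\theta_l=\max\Big\{\frac{s\sum_id_if(i)^2}{\E_s(f)}:\ f\ne0,\ \pi(\operatorname{supp}f)\le2^{-l}\Big\},
\]
with $\theta_l=0$ if there is no such $f$. Let $l_*$ be the least $l\ge0$ with $\sum_{m\ge l}\theta_m\le1/48$. The \textbf{effective coherence} is $M_*=2^{l_*/2}$, and the \textbf{effective radius} is $R=\sum_{l\ge0}\sqrt{\theta_l/s}$.
\end{definition}

Note that $\theta_{-1}=\theta_0=1$, and $\theta_l=0$ for $l>H$.

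\begin{theorem}\label{thm:coh}
If $t>0$ and $2^l\ge2M(t)^2$, then $\theta_l\le2s/t$. Consequently $M_*\le2M(96Hs)$.
\end{theorem}

\begin{IEEEproof}
Let $\pi(\operatorname{supp}f)\le2^{-l}$. The projection of $f$ on the eigenvectors with $\nu_m\le t$ has norm at most
\[
M(t)\sum_i\pi_i|f(i)|\le M(t)2^{-l/2}\|f\|_\pi\le\|f\|_\pi/\sqrt2 .
\]
Hence $\E(f)\ge(t/2)\sum_id_if(i)^2$, which is the first claim. Now take $t=96Hs$ and $l_0=\lceil\log_2(2M(t)^2)\rceil\ge1$. At most $H$ of the $\theta_l$ with $l\ge l_0$ are nonzero, and each is at most $1/(48H)$. So $l_*\le l_0$.
\end{IEEEproof}

\section{Robustness of every spectral coordinate under perturbation in norm}\label{sec:robust}

Throughout this section $\tW$ is an $\epsilon$-approximation of $W$ at level $s$. The bound \eqref{eq:basic} on $\Delta(\phi,h)$ involves the energy of $h$ on the whole graph, even when $\phi$ has small support. This is the source of the factor $\sqrt N$. We first show that, up to the jump size, only the energy of $h$ near that support matters.

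\begin{theorem}\label{thm:local}
Let $h$ be real. Let $\phi$ and $\chi$ take values in $[0,1]$, with $\chi=1$ wherever $\phi>0$. Put
\[
B=\E_s(\phi)+\E_s(\chi),\qquad V=\sum_{e=\{i,j\}}W_e\,\chi(i)\chi(j)(\nabla h)^2 .
\]
Then $|\Delta(\phi,h)|\le2\epsilon\sqrt{BV}+2\omega(h)B$.
\end{theorem}

\begin{IEEEproof}
We may assume $B>0$. Write $\chi_e=\chi(i)\chi(j)$, fix $a>0$, and consider the test functions $u_\pm=\chi\,e^{\ii(ah\pm\phi)}$. On each edge,
\begin{equation}\label{eq:osc}
|\nabla u_\pm|^2=(\nabla\chi)^2+2\chi_e\big(1-\cos(a\nabla h\pm\nabla\phi)\big).
\end{equation}
Hence $\E_s(u_\pm)\le2(B+a^2V)$, and
\[
|\nabla u_+|^2-|\nabla u_-|^2=4\chi_e\sin(\nabla\phi)\sin(a\nabla h).
\]
Applying the norm bound to $u_+$ and $u_-$ and subtracting gives
\begin{equation}\label{eq:sin}
\Big|\sum_e\Delta_e\,\chi_e\sin(\nabla\phi)\frac{\sin(a\nabla h)}{a}\Big|\le\frac{\epsilon(B+a^2V)}{a}.
\end{equation}

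To compare this sum with $\Delta(\phi,h)$, write
\[
\nabla\phi\,\nabla h-\chi_e\sin(\nabla\phi)\frac{\sin(a\nabla h)}{a}
=\nabla h\,\big[\nabla\phi-\chi_e\sin\nabla\phi\big]+\nabla h\,\sin(\nabla\phi)\int_0^1\chi_e\big(1-\cos(ta\nabla h)\big)\,dt .
\]
If $\nabla\phi\ne0$, then $\chi=1$ at one end of the edge, so $1-\chi_e=|\nabla\chi|$. The square bracket therefore has absolute value at most
\[
|\nabla\phi|^3/6+|\nabla\chi||\nabla\phi|\le(\nabla\phi)^2+(\nabla\chi)^2 .
\]
As in \eqref{eq:osc}, the integrand is at most $\frac12|\nabla(\chi e^{\ii tah})|^2$, and $\E_s(\chi e^{\ii tah})\le B+a^2V$. Multiply by $|\Delta_e|$, sum over $e$, and use the definition of $\omega(h)$. Together with \eqref{eq:sin} this gives
\[
|\Delta(\phi,h)|\le\frac{\epsilon(B+a^2V)}{a}+\omega(h)B+\frac{\omega(h)}2(B+a^2V).
\]
Take $a^2=B/V$, or let $a\to\infty$ if $V=0$.
\end{IEEEproof}

Next we compare the operators $K=s(D-W+sD)^{-1}D$ and $\tK$. The matrix $K$ is stochastic, and $K\psi_m=\frac{s}{s+\nu_m}\psi_m$. The function $h=KF$ is characterized by
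\begin{equation}\label{eq:weak}
\E_s(h,f)=s\sum_id_iF(i)f(i)\quad\text{for all }f .
\end{equation}
When $F$ records known labels, $KF$ is the score used in label propagation. So the next theorem, which needs no eigengap, also applies to classification with partially labeled data.

\begin{theorem}\label{thm:res}
For every real function $F$, with $h=KF$,
\begin{align}
\|\tK F-KF\|_\infty&\le C\Big(\epsilon\|F\|_\infty+\epsilon\min\big\{\sqrt H\,\|F\|_\infty,\ \beta(h)R\big\}+\omega(h)H\Big),\label{eq:sup}\\
\|\tK F-KF\|_\pi&\le4\epsilon\|F\|_\pi,\label{eq:l2}\\
\|\tK F\|_\infty&\le\tfrac16\|F\|_\infty+3M_*\|F\|_{\tilde\pi}.\label{eq:smooth}
\end{align}
\end{theorem}

\begin{IEEEproof}
Put $\mu=s\vol$ and $z=\tK F-h$. By \eqref{eq:weak} for both graphs,
\begin{equation}\label{eq:diff}
\tE_s(z,f)=-\Delta(f,h)+s\sum_i(\tilde d_i-d_i)(F(i)-h(i))f(i).
\end{equation}
Since the spectrum of $K$ lies in $[0,1]$, we have $\E_s(h)\le\mu\|F\|_\pi^2$ and $\|F-h\|_\pi\le\|F\|_\pi$. Taking $f=z$ gives $\frac12\E_s(z)\le2\epsilon\sqrt{\mu\,\E_s(z)}\,\|F\|_\pi$. As $\mu\|z\|_\pi^2\le\E_s(z)$, this proves \eqref{eq:l2}.

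\emph{Level sets.} Fix a vertex $o$. Let $g\ge0$ be the Green function of the perturbed graph, defined by $\tE_s(g,f)=f(o)$ for all $f$. Then $s\sum_i\tilde d_ig(i)=1$ and $\tK F(o)=s\sum_i\tilde d_ig(i)F(i)$. For $l\ge-1$ put
\[
t_l=2^{l+1}/\mu,\qquad \chi_l=\min\{(g-t_l)_+,\,t_l\}/t_l .
\]
Since $\sum_i\pi_ig(i)\le2/\mu$, we have $\pi(g>t_l)<2^{-l}$. In particular $g\le t_H$, and
\begin{equation}\label{eq:layers}
g=\min\{g,t_0\}+\sum_{l=0}^{H-1}t_l\chi_l .
\end{equation}
Also $\chi_{l-1}=1$ wherever $\chi_l>0$.

If $T$ is nondecreasing and $1$-Lipschitz with $T(0)=0$, then $\tE_s(T(g))\le\tE_s(T(g),g)=T(g(o))$. With \eqref{eq:basic} and the definition of $\theta_l$, this gives
\begin{equation}\label{eq:energy}
\E_s(\min\{g,t_0\})\le\frac4\mu,\qquad \E_s(\chi_l)\le\frac2{t_l},\qquad s\sum_id_i\chi_{l-1}(i)^2\le\frac{4\theta_{l-1}}{t_l}.
\end{equation}

To prove \eqref{eq:smooth}, split $g$ at height $t_{l_*+1}$. Since $\chi_l\le\chi_{l-1}^2$, the part above that height contributes at most $\sum_{l>l_*}8\theta_{l-1}\|F\|_\infty\le\|F\|_\infty/6$ to $|\tK F(o)|$. By the Cauchy--Schwarz inequality, the part below contributes at most $(2\mu t_{l_*+1})^{1/2}\|F\|_{\tilde\pi}\le3M_*\|F\|_{\tilde\pi}$.

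\emph{The bound with $R$.} Normalize $\|F\|_\infty=1$, so that $\|h\|_\infty\le1$ and $\E_s(h)\le\mu$. Taking $f=g$ in \eqref{eq:diff} gives
\begin{equation}\label{eq:point}
|z(o)|\le|\Delta(g,h)|+4\epsilon .
\end{equation}
Apply Theorem~\ref{thm:local} with $\phi=\chi_l$ and $\chi=\chi_{l-1}$, for which $B\le6/t_l$. Use \eqref{eq:basic} for the first term of \eqref{eq:layers}. For every real $f$ we obtain
\begin{equation}\label{eq:master}
|\Delta(g,f)|\le2\epsilon\sqrt{\E_s(f)/\mu}+5\epsilon\sum_{l=0}^{H-1}\sqrt{t_lV_l(f)}+12\,\omega(f)H,
\end{equation}
where $V_l(f)=\sum_eW_e\,\chi_{l-1}(i)\chi_{l-1}(j)(\nabla f)^2$. By \eqref{eq:energy},
\[
t_lV_l(h)\le\frac{t_l\,\beta(h)^2}2\sum_id_i\chi_{l-1}(i)^2\le\frac{2\beta(h)^2\theta_{l-1}}s .
\]
So for $f=h$ the sum in \eqref{eq:master} is at most $3\beta(h)R$. This proves \eqref{eq:sup} with the second entry of the minimum.

\emph{The bound with $\sqrt H$.} Since $|z(o)|\le2$, we may assume $\epsilon\sqrt H\le1$ and $\omega(h)H\le1$. Let
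\[
U=\sum_ig(i)\sum_jW_{ij}(h(i)-h(j))^2 .
\]
At each vertex $\sum_lt_l\chi_{l-1}\le4g$, so $\sum_lt_lV_l(h)\le2U$. Then \eqref{eq:master} gives $|\Delta(g,h)|\le b$, where
\[
b=2\epsilon+5\epsilon\sqrt{2HU}+12\,\omega(h)H .
\]
Since $|\nabla(h^2)|\le2|\nabla h|$ and $h^2\le|h|$, it also gives $|\Delta(g,h^2)|\le2b$.

It remains to bound $U$. Expanding on each edge shows that $U=2\E(gh,h)-\E(g,h^2)$. By \eqref{eq:weak} and $h(F-h)\le1/4$,
\[
2\E(gh,h)=2s\sum_id_i\,g(i)h(i)(F(i)-h(i))\le1 .
\]
By the definition of $g$,
\[
-\E(g,h^2)=\Delta(g,h^2)-h(o)^2+s\sum_i\tilde d_ig(i)h(i)^2\le2b+1 .
\]
Thus $U\le2+2b\le27+15\sqrt U$, so $U\le C$. Substituting this in $b$ and using \eqref{eq:point} completes the proof.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\nu_k\le s\le\nu_{k+1}$ with $s>0$. Let $\tW$ be an $\epsilon$-approximation of $W$ at level $s$, where $\epsilon\le c\gamma$. Then there is an orthogonal matrix $Q$ such that for every $i$,
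\begin{equation}\label{eq:main}
\|\tPsi(i)-\Psi(i)Q\|\le C\Big(\frac{\epsilon M_*}{\gamma}+\epsilon\min\big\{M\sqrt H,\ \beta(\Psi)R\big\}+\omega(\Psi)H\Big).
\end{equation}
The same bound, multiplied by $\sqrt{\pi_i}$, holds for $\|\tilde v(i)-v(i)Q\|$.
\end{theorem}

\begin{IEEEproof}
For an $N\times k$ matrix $X$, let $\|X\|_\infty$ and $\|X\|_{\tilde\pi}$ be the suprema of $\|Xu\|_\infty$ and $\|Xu\|_{\tilde\pi}$ over unit vectors $u$. The first is the largest length of a row. Inequality \eqref{eq:smooth} holds for these norms as well.

Let $\Sigma=\operatorname{diag}(s/(s+\nu_m))_{m\le k}$. Its diagonal entries lie in $[1/2,1]$, and $K\Psi=\Psi\Sigma$. By \eqref{eq:basic} and the minimax principle, $s/(s+\tilde\nu_m)=s/(s+\nu_m)+O(\epsilon)$ for every $m$. Also $s/(s+\nu_k)-s/(s+\nu_{k+1})\ge\gamma/4$. For small $c$ it follows that
\begin{equation}\label{eq:gap}
\frac{s}{s+\tilde\nu_k}\ge\frac13,\qquad \frac s{s+\nu_k}-\frac s{s+\tilde\nu_{k+1}}\ge\frac\gamma8 .
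\end{equation}
The first inequality and \eqref{eq:smooth} give $\|\tPsi\|_\infty\le3\|\tK\tPsi\|_\infty\le\frac12\|\tPsi\|_\infty+9M_*$. Hence $\|\tPsi\|_\infty\le18M_*$. The case $\tW=W$ gives $M\le18M_*$.

Let $\eta$ be the expression in parentheses in \eqref{eq:main}, and let $Y=(\tK-K)\Psi$. Apply Theorem~\ref{thm:res} to $F=\Psi u$, for which $h=\Psi\Sigma u$. We get $\|Y\|_\infty\le C\eta$ and $\|Y\|_{\tilde\pi}\le C\epsilon$.

Let $\tilde P$ be the $\tilde\pi$-orthogonal projection on the columns of $\tPsi$, and put $Z=\Psi-\tilde P\Psi$. Since $\tilde P$ commutes with $\tK$,
\[
Z\Sigma=\tK Z-(I-\tilde P)Y .
\]
Taking $\tilde\pi$-norms and using \eqref{eq:gap} gives $\|Z\|_{\tilde\pi}\le C\epsilon/\gamma$. Taking sup norms and using \eqref{eq:smooth} gives
\[
\tfrac12\|Z\|_\infty\le\tfrac16\|Z\|_\infty+3M_*\|Z\|_{\tilde\pi}+\|Y\|_\infty+\|\tPsi\|_\infty\|Y\|_{\tilde\pi}.
\]
Therefore $\|Z\|_\infty\le C\eta$.

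Write $\tilde P\Psi=\tPsi G$ with $G$ a $k\times k$ matrix. For a unit vector $u$ we have $\|Gu\|=\|\Psi u-Zu\|_{\tilde\pi}=1+O(\epsilon/\gamma)$. So $G$ is within $C\epsilon/\gamma$ of an orthogonal matrix $Q^T$, and
\[
\|\tPsi Q^T-\Psi\|_\infty\le\|Z\|_\infty+C\epsilon M_*/\gamma\le C\eta .
\]
The last assertion follows from $\tilde\pi_i/\pi_i=1+O(\epsilon)$.
\end{IEEEproof}

The first term of \eqref{eq:main} is the usual subspace error $\epsilon/\gamma$, scaled by the coherence in place of $\pi_{\min}^{-1/2}$. For well separated clusters it can be absorbed.

\begin{corollary}\label{cor:well}
Let $s>0$, $\nu_k\le s$ and $96Hs<\nu_{k+1}$. Let $\tW$ be an $\epsilon$-approximation at level $s$ with $\epsilon\le c$. Then for some orthogonal $Q$,
\[
\max_i\|\tPsi(i)-\Psi(i)Q\|\le\eta:=C\big(\epsilon M\sqrt H+\omega(\Psi)H\big).
\]
Suppose that in some partition every clean row is closer to its own centroid than to any other, by a margin greater than $4\eta$. Then every perturbed row is closest to the perturbed centroid of its own part.
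\end{corollary}

\begin{IEEEproof}
Here $\gamma\ge1/2$ and $M(96Hs)=M$. So $M_*\le2M$ by Theorem~\ref{thm:coh}, and Theorem~\ref{thm:main} gives the bound. Each centroid moves by at most $\eta$, so each distance from a row to a centroid changes by at most $2\eta$.
\end{IEEEproof}

With (J1), this proves \eqref{eq:intro}. When the coordinates do jump across altered edges, a second norm bound can take the place of smoothness.

\begin{theorem}\label{thm:two}
Under the assumptions of Theorem~\ref{thm:main}, suppose that for all $f$ and all unit vectors $u\in\mathbb{R}^k$,
\begin{equation}\label{eq:second}
\Big|\sum_e\Delta_e\,(\bar\Psi u)\,(\nabla f)^2\Big|\le\zeta\,\E_s(f).
\end{equation}
Then for some orthogonal $Q$,
\[
\max_i\|\tPsi(i)-\Psi(i)Q\|\le C\big(\epsilon M_*/\gamma+(\epsilon M+\zeta)H\big).
\]
\end{theorem}

\begin{IEEEproof}
Let $F=\Psi u$ and $h=\Psi\Sigma u$, and let $g$ be the Green function used above. By \eqref{eq:point} and the proof of Theorem~\ref{thm:main}, it suffices to show $|\Delta(g,h)|\le C(\epsilon M+\zeta)H$. Put $\phi=\sqrt g$. Expanding on each edge gives
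\[
\Delta(g,h)=2\Delta(\phi,\phi h)-2\sum_e\Delta_e\,\bar h\,(\nabla\phi)^2 .
\]
By \eqref{eq:product} and \eqref{eq:weak},
\[
\E_s(\phi h)=s\sum_id_i\phi(i)^2h(i)F(i)+\sum_eW_e\,h(i)h(j)(\nabla\phi)^2\le M^2\E_s(\phi).
\]
Hence $|\Delta(g,h)|\le2(\epsilon M+\zeta)\,\E_s(\phi)$.

The function $g$ is positive on the component of $o$ in $\tW$ and zero elsewhere. On that component $q_i=s\tilde d_ig(i)$ is a probability distribution. The inequality $4(\sqrt a-\sqrt b)^2\le(a-b)\log(a/b)$ gives
\[
4\tE(\phi)\le\tE(g,\log g)=\log g(o)-\sum_iq_i\log g(i)=\log\frac{q_o}{\tilde\pi_o}-\sum_iq_i\log\frac{q_i}{\tilde\pi_i}\le\log\frac1{\tilde\pi_o}.
\]
Therefore $\E_s(\phi)\le2\tE(\phi)+2\le CH$.
\end{IEEEproof}

\section{Perturbation from Incomplete, Compressed and Inaccurate Measurements}\label{sec:meas}

In this section $s>0$, $\nu_k\le s\le\nu_{k+1}$ and $\epsilon\le c\gamma$.

\subsection{Perturbation from missing affinities}

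An \emph{$\epsilon$-sparsifier} of $W$ is a reweighted subgraph, with the same diagonal, for which $(1-\epsilon)\E\le\tE\le(1+\epsilon)\E$. Batson, Spielman and Srivastava \cite{BSS} proved that every weighted graph has one with $O(N/\epsilon^2)$ edges, and that it can be found in deterministic polynomial time.

\begin{corollary}\label{cor:sparse}
Suppose $\|\Psi(i)-\Psi(j)\|\le\omega_0$ whenever $W_{ij}>0$. Then for every $\epsilon$-sparsifier there is an orthogonal $Q$ with
\[
\max_i\|\tPsi(i)-\Psi(i)Q\|\le C\Big(\frac{\epsilon M_*}\gamma+\epsilon\min\{M\sqrt H,\ \omega_0R\}+\omega_0H\Big).
\]
\end{corollary}

\begin{IEEEproof}
Use Theorem~\ref{thm:main} with (J1) and $\beta(\Psi)\le\omega_0$.
\end{IEEEproof}

Some random sampling schemes remain valid when the weights are changed by bounded factors. Such schemes need no smoothness, however the choices of edges depend on one another.

\begin{corollary}
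Let $\tW_e=\xi_eW_e$ with random $\xi_e\ge0$, and keep the diagonal. Suppose that for each fixed choice of $a_e\in[1,2]$, the graph $(\xi_ea_eW_e)$ is an $\epsilon$-sparsifier of $(a_eW_e)$ with probability at least $1-p$. Then with probability at least $1-(k+1)p$ there is an orthogonal $Q$ with
\[
\max_i\|\tPsi(i)-\Psi(i)Q\|\le C\epsilon\big(M_*/\gamma+\sqrt k\,MH\big).
\]
\end{corollary}

\begin{IEEEproof}
Use the hypothesis with $a=1$, and with $a=\frac32+\bar\psi_m/(2M)$ for each $m\le k$. Subtracting gives $|\sum_e\Delta_e\bar\psi_m(\nabla f)^2|\le7\epsilon M\,\E(f)$. So \eqref{eq:second} holds with $\zeta=7\sqrt k\,\epsilon M$.
\end{IEEEproof}

\subsection{Perturbation from compressed and inaccurate data}

Now suppose $\tW$ is computed from perturbed points $\tilde x_i$.

\begin{corollary}\label{cor:cs}
Assume one of the following.
\begin{enumerate}
\item Both $W$ and $\tW$ lie entrywise between symmetric matrices $W^-$ and $W^+$, all four have the same diagonal, and $\E^+-\E^-\le\frac\epsilon3\E_s$.
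\item Both graphs use the Gaussian kernel and, with $\ell=\log(N/\epsilon s)$ and $\delta\le c\epsilon/\ell$,
\[
\big|\,\|\tilde x_i-\tilde x_j\|-\|x_i-x_j\|\,\big|\le\delta\big(\|x_i-x_j\|+\sqrt{2\sigma\ell}\big)\quad\text{for all }i,j .
\]
\end{enumerate}
Then $\max_i\|\tPsi(i)-\Psi(i)Q\|\le C\epsilon(M_*/\gamma+MH)$ for some orthogonal $Q$.
\end{corollary}

\begin{IEEEproof}
In both cases we show that $\sum_e|\Delta_e|(\nabla f)^2\le\frac\epsilon3\E_s(f)$. Testing on a single vertex then gives the degree condition, since $s\le2$. The result follows from (J3) and Theorem~\ref{thm:main}.

In the first case $|\Delta_e|\le W_e^+-W_e^-$. In the second, write $W_e=e^{-t}$ and $\tW_e=e^{-\tilde t}$, so that $|\sqrt{\tilde t}-\sqrt t|\le\delta(\sqrt t+\sqrt\ell)$. If $t\le9\ell$, then $|\tilde t-t|\le28\delta\ell$, and so $|\Delta_e|\le\epsilon W_e/3$. If $t>9\ell$, both weights are at most $e^{-4\ell}$. Since $e^\ell\ge4$ and $d_i\ge1$, these edges have total $|\Delta_e|$ at most $Ne^{-4\ell}\le\epsilon sd_i/6$ at each vertex $i$. They contribute at most $\frac\epsilon3s\sum_id_if(i)^2$.
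\end{IEEEproof}

The first case suits neighborhood graphs, where distortion creates and destroys edges. One takes $W^\pm$ to be the clean graphs at slightly larger and smaller radii. The second case is the setting of \cite{HS}. It holds if $\tilde x_i=\Phi x_i$ and $\Phi$ has restricted isometry constant $\delta$ on the differences $x_i-x_j$. It also holds if matrix completion recovers each row within $\delta\sqrt{\sigma\ell/2}$. The diameter of the data does not appear.

\subsection{Perturbation from missing points and large local errors}

If data points are lost or merged, the two graphs have different vertices. They may also differ greatly at small scales. Mean square results in such settings are usually proved by moving functions in both directions without increasing their energy by much \cite{BIK,GGHS}. For finite graphs with slowly varying coordinates, comparisons of this kind already give a pointwise bound.

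\begin{definition}
Scale $W$ and $\tW$ to have volume one, and let $\Pi(i,i')$ be a coupling of $\pi$ and $\tilde\pi$. Call $i$ and $i'$ \textbf{coupled} if $\Pi(i,i')>0$. For $\tau\ge1$, the graphs are \textbf{$(\epsilon,\tau)$-close} if for every $f$ there is an $\tilde f$ with
\[
\tE(\tilde f)\le(1+\epsilon)\E(f),\qquad \sum_{i,i'}\Pi(i,i')\big(f(i)-\tilde f(i')\big)^2\le\tau\,\E(f),
\]
and the same holds with the two graphs exchanged.
\end{definition}

For example, compare an even cycle whose weights alternate between $1$ and $3$ with the cycle that has weights $3/2$ and unit loops. Keep $f$ on the even vertices and extend it harmonically. This shows that the two are $(\epsilon,C)$-close for every $\epsilon$. Yet the two energies of a slowly varying function differ by a factor close to $4/3$.

\begin{theorem}\label{thm:var}
Let $W$ and $\tW$ be $(\epsilon,\tau)$-close. Put $\ell=\log(1/\epsilon s\pi_{\min}\tilde\pi_{\min})$, and assume $\epsilon\le c\gamma$ and $\tau\ell s\le c\epsilon^2$. Let $\omega_0>0$. Suppose $\|\Psi(i)-\Psi(j)\|\le\omega_0$ whenever $W_{ij}>0$, and whenever $i$ and $j$ are coupled to equal or adjacent vertices of $\tW$. Then there is an orthogonal $Q$ such that for all coupled $i,i'$,
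\[
\|\tPsi(i')-\Psi(i)Q\|\le C\Big(\frac{\epsilon\,M(C\ell s)}\gamma+\epsilon M\sqrt\ell+\frac{\omega_0\sqrt\tau\,\ell^2}\epsilon\Big).
\]
\end{theorem}

\begin{IEEEproof}
We put the graphs on a common vertex set, smooth them without changing their eigenvectors, and apply Theorem~\ref{thm:main}.

\emph{A common vertex set.} Let $\mathcal X$ be the set of pairs with $\Pi(i,i')\ge\epsilon\pi_i\tilde\pi_{i'}$. The other pairs carry at most a fraction $\epsilon$ of each row and column of $\Pi$. Let $p(\cdot|i)$ be row $i$ of $\Pi$, restricted to $\mathcal X$ and scaled to sum to one. Define
\[
W^\circ\big((i,i'),(j,j')\big)=W_{ij}\,p(i'|i)\,p(j'|j),
\]
and define $\tW^\circ$ in the same way from the columns. Both graphs have volume one. Their degrees at $(i,i')$ lie between $\Pi(i,i')$ and $\Pi(i,i')/(1-\epsilon)$. Their parameter $H$ is therefore at most $C\ell$.

With $\hat f(i)=\sum_{i'}p(i'|i)f(i,i')$ we have $\E^\circ(f)=\E(\hat f)+\|f-\hat f\|_{\pi^\circ}^2$. So the eigenvectors of $W^\circ$ are those of $W$, together with others of Laplacian eigenvalue $1$. Applying closeness to $\hat f$ gives a function $\tilde f$ on $\mathcal X$ with
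\begin{equation}\label{eq:lift}
\tE^\circ(\tilde f)\le(1+\epsilon)\E^\circ(f),\qquad \|f-\tilde f\|_{\pi^\circ}\le3\sqrt{\tau\,\E^\circ(f)} .
\end{equation}
The same statements hold with the graphs exchanged.

\emph{Smoothing.} Let $T=\tau/\epsilon^2$, $L^\circ=I-(D^\circ)^{-1}W^\circ$ and $S=D^\circ(I+TL^\circ)^{-1}$. Define $\tilde S$ likewise. The matrix $S$ is symmetric and nonnegative, with the same degrees and eigenvectors as $W^\circ$. Each Laplacian eigenvalue $\nu$ becomes $T\nu/(1+T\nu)$, and the energy is
\[
\E^S(f)=\min_u\big\{T\E^\circ(u)+\|f-u\|_{\pi^\circ}^2\big\}.
\]
Apply \eqref{eq:lift} to the minimizer $u$, and use $\tilde u$ in the corresponding formula for $\tilde S$. This gives
\[
\E^{\tilde S}(f)\le(1+\epsilon)T\E^\circ(u)+(1+2\epsilon)\Big(\|f-u\|_{\pi^\circ}+3\epsilon\sqrt{T\E^\circ(u)}\Big)^2\le(1+C\epsilon)\E^S(f).
\]
The reverse inequality holds too. So $\tilde S$ is a $C\epsilon$-approximation of $S$ at level $s'=Ts/(1+Ts)$.

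By assumption $T\ell s\le c$. Hence $s/2\le s'\le Ts$, and $s'$ lies between the $k^{th}$ and $(k+1)^{th}$ Laplacian eigenvalues of $S$. The relative gap of $S$ is at least $\min\{\gamma,1-\nu_k\}/(1+T\nu_k)\ge\gamma/4$. The eigenvalues added by lifting have become $T/(1+T)\ge1/2$. So the first $k$ eigenvectors of $S$ and $\tilde S$ are the columns of $\Psi$ and $\tPsi$. By Theorem~\ref{thm:coh}, the effective coherence of $S$ is at most $2M(C\ell s)$.

\emph{The jump size.} Fix $o\in\mathcal X$. Put $\rho(y)=\|\Psi(y)-\Psi(o)\|$, $a=1/(\omega_0\sqrt{2T})$ and $\phi=e^{a\rho}$. Across each edge $\{y,z\}$ of $W^\circ$ we have $|\nabla\rho|\le\omega_0$, so $(\nabla\phi)^2\le\phi(y)\phi(z)/T$. The function $u(y)=S_{oy}/d^\circ_y$ takes values in $[0,1]$ and satisfies
\[
T\E^\circ(u,f)+\sum_yd_y^\circ u(y)f(y)=d_o^\circ f(o)\quad\text{for all }f .
\]
Take $f=\phi^2u$ and use \eqref{eq:product}. This gives $\|\phi u\|_{\pi^\circ}^2\le d_o^\circ+\frac12\|\phi u\|_{\pi^\circ}^2$. By the Cauchy--Schwarz inequality, $\sum_yS_{oy}\phi(y)\le\sqrt{2d_o^\circ}$. With $\rho_0=C\ell/a$ it follows that
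\[
\sum_{y:\,\rho(y)>\rho_0}S_{oy}\,\rho(y)\le\rho_0e^{-a\rho_0}\sqrt{2d_o^\circ}\le\rho_0s'd_o^\circ .
\]
The same argument applies to $\tilde S$, since $\Psi$ also changes by at most $\omega_0$ across the edges of $\tW^\circ$. By (J2), the pair $S,\tilde S$ has $\omega(\Psi)\le C\rho_0\le C\omega_0\sqrt\tau\,\ell/\epsilon$.

Theorem~\ref{thm:main} now gives the claim for pairs in $\mathcal X$. For any other coupled pair $(i,i')$, choose $j$ with $(j,i')\in\mathcal X$ and use $\|\Psi(i)-\Psi(j)\|\le\omega_0$.
\end{IEEEproof}

\section{Examples and Lower Bounds}\label{sec:ex}

\subsection{Neighborhood graphs on a torus}

Constants in this subsection depend on a fixed dimension $p$. Take the $N=L^p$ points of a regular grid in the unit torus. Let $W_{ij}=1$ when the $\ell_\infty$ distance is at most $r$, where $rL$ is a positive integer and $r\log N\le c$.

The eigenvectors are Fourier modes, and the eigenvalues of $A$ are products of normalized Dirichlet kernels. Frequency $m\in(-L/2,L/2]^p$ has $\nu\asymp\min\{1,r^2\|m\|^2\}$. For bounded $m$, the ratio of $\nu$ to the first nonzero eigenvalue tends to $\|m\|^2$ as $r\to0$. So with $k=2p+1$ and $s=\nu_k\asymp r^2$, we have $\gamma\ge1/3$ and $\omega_0\le Cr$.

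By symmetry $M(t)^2$ is the number of eigenvalues up to $t$. This is at most $C(t/r^2)^{p/2}$ for $s\le t\le c$. Theorem~\ref{thm:coh} gives $\theta_l\le C(2^{-2l/p}+r^2)$, and hence $M_*\le C$ and $R\le C/r$. By Corollary~\ref{cor:sparse}, every $\epsilon$-sparsifier with $\epsilon\le c$ satisfies
\[
\max_i\|\tPsi(i)-\Psi(i)Q\|\le C(\epsilon+r\log N).
\]
When $r\log N\to0$, a bounded average degree therefore preserves the coordinates of every point to any fixed accuracy.

\subsection{Necessity of the three terms}

Write $\operatorname{err}=\min_Q\max_i\|\tPsi(i)-\Psi(i)Q\|$, the minimum being over orthogonal $Q$.

\begin{theorem}\label{thm:lower}
Let $n$ be a sufficiently large odd integer. In each case below there are a graph $W$ and an $\epsilon$-approximation $\tW$ at level $s=\nu_2$ such that, with $k=2$, we have $\gamma\ge1/2$, $M\le2$, and the stated bounds.
\begin{enumerate}
\item For $2^{-n/2}\le\epsilon\le n^{-1/2}$: \ $M_*\le4$, $H\asymp n$, $\omega(\Psi)\le C2^{-n}$, and $\operatorname{err}\ge c\epsilon\sqrt H$.
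\item For $\epsilon\le1/4$ and an integer $n\le L\le2^n$: \ $M_*\le4$, $H\asymp n\log(1/\epsilon)$, $\omega(\Psi)\le C/L$, and $\operatorname{err}\ge cn/L$.
\item For $\epsilon\le c$: \ $H\asymp n$, $\omega(\Psi)\le4\epsilon$, and $\operatorname{err}\ge c\epsilon e^{cH}$.
\end{enumerate}
\end{theorem}

The first case shows that $\sqrt H$ is needed even when jumps are negligible. The second gives $\operatorname{err}\ge c\,\omega(\Psi)H/\log(1/\epsilon)$. With $L=n$ the error is of order one for arbitrarily small $\epsilon$, so a norm bound alone is not enough. The third shows that $M_*$ cannot be replaced by $M$ in Theorem~\ref{thm:main}.

\begin{IEEEproof}
Each graph has two special vertices $a$ and $b$. If a clean row is a convex combination of $\Psi(a)$ and $\Psi(b)$, the perturbed row lies within $2\operatorname{err}$ of the same combination of $\tPsi(a)$ and $\tPsi(b)$. All three lower bounds come from this observation.

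\emph{Reduction for the first two cases.} Start from a connected graph with edge weights at least $1/2$ and volume $\vol_0$. Choose a large $T\ge2N\vol_0$, and add loops of weight $T^4$ at $a$ and $b$. Then $H\asymp\log T$. Effective resistances are at most $2N$, so the expected time to hit $\{a,b\}$ is at most $T$. Functions vanishing at $a$ and $b$ then show that $\nu_3\ge1/T$. Functions supported on $\{a,b\}$ show that $\nu_2\le2\vol_0/T^4$.

It follows that $\E(\psi_2)\le6\vol_0$, and so $\|\psi_2\|_\infty\le\sqrt{6T}$. The vertices other than $a,b$ have $\pi$-measure at most $T^{-3}$. Since $\psi_2$ has mean zero and norm one, it equals $1$ at $a$ and $-1$ at $b$, up to sign and an error $O(1/T)$. It differs from its harmonic extension from $\{a,b\}$ by at most $T\nu_2\|\psi_2\|_\infty=O(1/T)$. Thus $\psi_2=h+O(1/T)$, where $h$ is harmonic with $h(a)=1$ and $h(b)=-1$. Also $M\le2$ and $\gamma\ge1/2$, and $M_*\le4$ by Theorem~\ref{thm:coh}. We use the same $T$ for both graphs.

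\emph{Case 1.} Take a complete binary tree of depth $n$, and replace each edge by a path of $2^n$ unit edges. Identify with $a$ the leaves reached by a majority of left turns, and identify the other leaves with $b$. Take $T=2^{Cn}$. The function $h$ is linear along each path, so $\omega(\Psi)\le C2^{-n}$. By symmetry $h$ vanishes at the root.

To obtain $\tW$, multiply the weights on left paths by $1+\epsilon$ and those on right paths by $1-\epsilon$. Send a unit current from the root to the grounded leaves. At each branching the two subtrees below the children have equal resistance $\varrho\le4/3$, measured in units of $2^n$. The fraction of current that goes left is
\[
\frac12+\frac{\epsilon}{2+2\varrho(1-\epsilon^2)}\ge\frac12+\frac\epsilon5,
\]
and it depends only on the depth. So the turns leading to the first leaf hit by the random walk are independent, each with bias at least $\epsilon/5$. The majority has bias at least $c\epsilon\sqrt n$. Hence $\tilde h\ge c\epsilon\sqrt n$ at the root.

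\emph{Case 2.} Let $\kappa=(\epsilon/12)^2$. The vertices are $(l,i)$ for $0\le l\le n$ and $0\le i\le L$, with $a=(0,0)$ and $b=(0,L)$. Level $0$ is a path with weights $\kappa^{-n}$. For $l\ge1$, the vertex $(l,i)$ has an edge of weight $\kappa^{l-n}$ to level $l-1$. This edge ends at $(l-1,i)$ in $W$, and at $(l-1,\min\{i+1,L\})$ in $\tW$. Take $T=\epsilon^{-Cn}$.

For a function $f$, let $G_l$ be the Euclidean norm of the vector $(\sqrt{W_e}\,\nabla f)$ over the clean edges of level $l$. Moving an edge of level $l$ changes its gradient by $f(l-1,i)-f(l-1,i+1)$. This is a signed sum of at most two clean gradients from each lower level. So the vector at level $l$ changes in norm by at most $2\sum_{m<l}\kappa^{(l-m)/2}G_m$. Young's inequality gives
\[
\Big|\sqrt{\tE(f)}-\sqrt{\E(f)}\Big|\le4\sqrt\kappa\,\sqrt{\E(f)}=\frac\epsilon3\sqrt{\E(f)},
\]
so $\tW$ is an $\epsilon$-approximation. We have $h(l,i)=1-2i/L$, and (J1) gives $\omega(\Psi)\le C/L$. Finally $h(n,0)=h(a)$, while $\tilde h(n,0)=\tilde h(a)-2n/L$.

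\emph{Case 3.} Join $a$ and $b$ to a vertex $y_0$ by unit edges, and give each a loop of weight $9$. Join $y_{i-1}$ to $y_i$ with weight $4^{-i}$ for $1\le i\le n$. One step of the walk killed at $\{a,b\}$ multiplies the function $y_i\mapsto2^i$ by at most $4/5$, so $\nu_3\ge1/5$. Hence $\nu_2=1/10$, and $\psi_2$ takes opposite values at $a$ and $b$ and vanishes elsewhere.

Change the two unit weights to $1+\epsilon$ and $1-\epsilon$, and adjust the loops to keep the degrees. By (J3), $\omega(\Psi)\le4\epsilon$. Let $\psi=\tilde\psi_2$ and $\nu=\tilde\nu_2$. Since $\|A-\tilde A\|_2=O(\epsilon)$, we have $\nu=1/10+O(\epsilon)$ and, after a choice of sign, $\psi=\psi_2+O(\epsilon)$ at $a$ and $b$. The eigenvalue equations at these two vertices give
\[
(1+\epsilon)\Big(1-\frac{\psi(y_0)}{\psi(a)}\Big)=(1-\epsilon)\Big(1-\frac{\psi(y_0)}{\psi(b)}\Big),
\]
so $|\psi(y_0)|\ge c\epsilon$. Then $\psi(y_n)\ne0$, since otherwise $\psi$ would vanish along the whole path. The ratios $r_i=\psi(y_{i-1})/\psi(y_i)$ satisfy
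\[
r_n=1-\nu,\qquad \frac45r_i+\frac1{5r_{i+1}}=1-\nu\quad(1\le i<n).
\]
By downward induction $1/2\le r_i\le1-\nu$. Therefore $|\psi(y_n)|\ge c\epsilon(1-\nu)^{-n}$. The clean row at $y_n$ is the average of those at $a$ and $b$, and $\psi(a)+\psi(b)=O(\epsilon)$. This gives the claim.
\end{IEEEproof}

\end{document}
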